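# The Length of the Elastic Net Path via Support Vectors, with an Application to Parameter Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduction of the Elastic Net to a Support Vector Machine (SVM) makes a single fit cheap, even with far more features than samples. Practitioners, however, need the whole regularization path. Our first contribution determines how long this path can be. For $n$ samples, $p$ features of norm at most one and L2 constant $\lambda_2$, let $d=\min\{n,\,1+p/\lambda_2\}$. We prove that the worst-case number of linear segments lies between $(p/d)^{\Omega(d)}$ and $p^{O(d)}$. In particular, the path has polynomial length whenever $\lambda_2=\Omega(p)$, for any number of samples and any correlations. For fixed $n$ and $\lambda_2$ the worst case is $\Theta(p^n)$, at least the square of the Lasso's. Our second contribution concerns tuning. Minimizing validation error over the path is NP-hard, and for fixed $n\ge3$ it requires time $p^{n-o(1)}$ under the minimum-weight clique hypothesis.

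## 1 Introduction

The Elastic Net [17] is a standard tool for feature selection when $p\gg n$. Zhou et al. [16] showed that it is an SVM with squared hinge loss on $2p$ points in $n$ dimensions, whose support vectors are the selected features. This gives a fast solver for one value of the L1 budget.

The right budget is rarely known in advance. The solution is piecewise linear in the budget, so one can in principle compute it for all values at once [6, 17]. The cost is governed by the number of linear segments.

For the Lasso, Mairal and Yu [11] showed that this number can reach $(3^p+1)/2$. Their example has $n=p$ and no L2 penalty. It leaves open the two questions that matter most for the Elastic Net: what happens with few samples, and how much the L2 penalty helps.

In this paper we answer both by following the support vectors along the path. A fixed L2 penalty can make the path much longer than any Lasso path with the same $n$ and $p$. The penalty begins to reduce the worst-case exponent only when $\lambda_2$ is of order $p/n$, and from then on the exponent is proportional to $p/\lambda_2$.

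The paper has three results: 1. an upper bound with exponent $O(1+p/\lambda_2)$, proved by running a perceptron over nested scales of the path; 2. a construction that matches this exponent up to a constant factor when $d\le p^{1-\Omega(1)}$, and attains the exact exponent $n$ when $n$ and $\lambda_2$ are fixed; 3. a hardness theorem showing that, under a standard hypothesis, exact tuning cannot avoid this exponent.

## 2 Notation and Background

Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $z_+=\max\{z,0\}$. The symbol $\triangle$ denotes symmetric difference.

**Elastic Net.** Let $\mathbf y\in\mathbb R^n$, and let $\mathbf X\in\mathbb R^{n\times p}$ have columns $\mathbf x_j$ with $\|\mathbf x_j\|\le1$. Fix $\lambda_2>0$ and write $D=p/\lambda_2$. The Elastic Net solves
$$\min_{\boldsymbol\beta}\ \|\mathbf X\boldsymbol\beta-\mathbf y\|^2+\lambda_2\|\boldsymbol\beta\|^2+2\lambda\|\boldsymbol\beta\|_1 .\tag{1}$$
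This is equivalent to the constrained form with budget $t=\|\boldsymbol\beta(\lambda)\|_1$. Projecting $\mathbf y$ onto the column span lets us assume $n\le p$. We also assume $p\ge2$.

**Support vectors.** Put $\mathbf a_j=\mathbf x_j$ and $\mathbf a_{p+j}=-\mathbf x_j$. For $\lambda>0$, let $\mathbf r(\lambda)=\mathbf y-\mathbf X\boldsymbol\beta(\lambda)$ and
$$g_i(\lambda)=\mathbf a_i^\top\mathbf r(\lambda)-\lambda,\qquad A(\lambda)=\{i:g_i(\lambda)>0\}.$$
The optimality conditions of (1) are $\lambda_2\beta_j=(g_j)_+-(g_{p+j})_+$ and
$$\lambda_2(\mathbf r-\mathbf y)+\sum_{i=1}^{2p}(\mathbf a_i^\top\mathbf r-\lambda)_+\,\mathbf a_i=\mathbf 0.\tag{2}$$
The left side of (2) is the gradient of a $\lambda_2$-strongly convex function of $\mathbf r$. Hence its zero is unique and continuous in $\lambda$.

The SVM of [16] has the label-multiplied points $\mathbf a_i-\mathbf y/t$ and dual variables proportional to $(g_i)_+$. So $A(\lambda)$ is its set of support vectors. Note that $|A(\lambda)|\le p$.

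**The path.** If $A(\lambda)=A(\nu)$, linear interpolation solves (2) between $\lambda$ and $\nu$. Each set $A$ therefore occurs on an interval. The intervals of positive length are the *segments*, their interior points are *regular*, and all other points are *breakpoints*.

An index *switches* at a breakpoint if it is a support vector on exactly one of the two adjacent segments. Some index switches at every breakpoint, so $\boldsymbol\beta$ bends there.

At a regular point define
$$\mathbf H=\lambda_2\mathbf I+\sum_{i\in A}\mathbf a_i\mathbf a_i^\top,\qquad \mathbf q=\mathbf H^{-1}\sum_{i\in A}\mathbf a_i .$$
Then $\mathbf r'=\mathbf q$ and $g_i'=\mathbf a_i^\top\mathbf q-1$. Take the singular value decomposition of the matrix with columns $(\mathbf a_i)_{i\in A}$. Since $\sigma^2/(\sigma^2+\lambda_2)<1$ and $\sigma/(\sigma^2+\lambda_2)\le1/(2\sqrt{\lambda_2})$, we get
$$\mathbf q^\top\mathbf H\mathbf q\le|A|\le p,\qquad\|\mathbf q\|\le\sqrt D/2.\tag{3}$$

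Let $T=\sum_i(g_i)_+=\lambda_2t$. Its derivative $T'=\mathbf q^\top\mathbf H\mathbf q-|A|$ lies in $[-p,0]$ and is negative when $A\ne\emptyset$. So the parameters $t$ and $\lambda$ give the same nonconstant segments.

## 3 The Length of the Elastic Net Path

Let $N$ be the largest possible number of segments for given $n$, $p$ and $\lambda_2$. This section proves the following.

**Theorem 1.**

- **(a)** $p+1\le N\le(2ep/n)^n$. If $D\le4$, then $N=p+1$.
- **(b)** If $D\ge4$, then $N\le(10^8p^3D^8)^{3D+1}$.
- **(c)** If $\ell\le n$ is a positive integer with $p/\ell\ge16\lambda_2+18$, then $N\ge(p/\ell-16\lambda_2-17)^\ell$.

*Consequently, with $d=\min\{n,1+D\}$ and an absolute constant $C$,*
$$(p/d)^{d/128}\le N\le p^{Cd}.\tag{4}$$
*If $p\ge68n$ and $\lambda_2\le p/(64n)$, then*
$$\Big(\frac p{2n}\Big)^n\le N\le\Big(\frac{2ep}n\Big)^n.\tag{5}$$

**Simple bounds.** The set $A(\lambda)$ is determined by the position of $\mathbf u=\mathbf r/\lambda$ relative to the $2p$ hyperplanes $\mathbf a_i^\top\mathbf u=1$. Shrinking $\mathbf u$ slightly moves it into an open cell without changing $A$. There are at most $\sum_{k\le n}\binom{2p}k\le(2ep/n)^n$ cells.

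If $D\le4$, then (3) gives $g_i'\le0$. The sets $A(\lambda)$ are then nested, so there are at most $p+1$ of them. For every $\lambda_2$, features of distinct positive lengths parallel to $\mathbf y$ give $p+1$ segments. This proves (a).

**Deviation from a tangent.** We now prove (b), so assume $D\ge4$. Fix regular points $\lambda$ and $\nu$. Set $w_i=|g_i(\nu)|$ for $i\in A(\lambda)\triangle A(\nu)$, and $w_i=0$ otherwise. Then
$$g_i(\nu)_+=\mathbf 1[i\in A(\lambda)]\,g_i(\nu)+w_i .$$
Substituting this into (2), and then into $T$, gives
$$\mathbf r(\lambda)+(\nu-\lambda)\mathbf q(\lambda)-\mathbf r(\nu)=\mathbf H(\lambda)^{-1}\sum_iw_i\mathbf a_i,\tag{6}$$
$$T(\lambda)+(\nu-\lambda)T'(\lambda)-T(\nu)=\sum_iw_i\,g_i'(\lambda).\tag{7}$$
The weights $w_i$ are nonnegative whether a support vector enters or leaves. This is what makes a perceptron argument possible.

Differentiating (2) gives $\lambda_2\mathbf q+\sum_{i\in A}g_i'\mathbf a_i=\mathbf 0$. It follows that
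$$\mathbf H(\nu)\big(\mathbf q(\nu)-\mathbf q(\lambda)\big)=\sum_{i\in A(\lambda)}g_i'(\lambda)\mathbf a_i-\sum_{i\in A(\nu)}g_i'(\lambda)\mathbf a_i ,$$
and hence
$$\|\mathbf q(\nu)-\mathbf q(\lambda)\|\le\frac1{\lambda_2}\sum_{i\in A(\lambda)\triangle A(\nu)}|g_i'(\lambda)|.\tag{8}$$

**Control from the endpoints.** For regular $\lambda<\nu$, let $V(\lambda,\nu)$ be the diameter of the set of values of $\mathbf q$ on $[\lambda,\nu]$. If index $i$ switches at least twice in this interval, then $g_i'$ takes both signs there, so
$$|g_i'|\le V(\lambda,\nu)\quad\text{at all regular points of }[\lambda,\nu].\tag{9}$$

We bound $V$ by a quantity that depends only on the endpoints:
$$M(\lambda,\nu)=\frac1{\lambda_2(\nu-\lambda)}\sum_{i\in A(\lambda)\triangle A(\nu)}\big(|g_i(\lambda)|+|g_i(\nu)|\big).$$
It is positive whenever $\lambda$ and $\nu$ lie in different segments.

**Lemma 1.** $V(\lambda,\nu)\le5D\,M(\lambda,\nu)$.

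*Proof.* Let $\xi=\theta_0\lambda+\theta_1\nu$ be regular, with $\theta_0,\theta_1>0$ and $\theta_0+\theta_1=1$. Put $\bar{\mathbf r}=\theta_0\mathbf r(\lambda)+\theta_1\mathbf r(\nu)$. For $i\in A(\lambda)\triangle A(\nu)$ let
$$m_i=\min\{\theta_0|g_i(\lambda)|,\ \theta_1|g_i(\nu)|\},$$
and let $m_i=0$ otherwise. Write $Q=\sum_im_i$. Since $\min\{\theta_0\alpha,\theta_1\gamma\}\le\theta_0\theta_1(\alpha+\gamma)$, we have
$$Q\le\theta_0\theta_1\lambda_2(\nu-\lambda)M.$$

At $(\bar{\mathbf r},\xi)$ the left side of (2) equals $-\sum_im_i\mathbf a_i$. Strong convexity gives $\|\mathbf r(\xi)-\bar{\mathbf r}\|\le Q/\lambda_2$.

Take $i\in A(\xi)\triangle A(\lambda)$. Let $\sigma=1$ if $i\in A(\lambda)$, and $\sigma=-1$ otherwise. Then $\sigma g_i(\xi)\le0$, so
$$\theta_0|g_i(\lambda)|+\theta_1\sigma g_i(\nu)\le Q/\lambda_2 .$$
Here $\sigma g_i(\nu)=-|g_i(\nu)|$ if $i\in A(\lambda)\triangle A(\nu)$, and $\sigma g_i(\nu)\ge0$ otherwise. In both cases $\theta_0|g_i(\lambda)|\le m_i+Q/\lambda_2$. Summing,
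$$\sum_{i\in A(\xi)\triangle A(\lambda)}|g_i(\lambda)|\le(1+2D)Q/\theta_0 .$$

Let $\bar{\mathbf q}=(\mathbf r(\nu)-\mathbf r(\lambda))/(\nu-\lambda)$. Apply (6) to the tangent at $\xi$, evaluated at $\lambda$. This yields
$$(\xi-\lambda)\|\mathbf q(\xi)-\bar{\mathbf q}\|\le\frac Q{\lambda_2}+\frac{(1+2D)Q}{\theta_0\lambda_2}\le(2+2D)(\xi-\lambda)M .$$
Hence $V\le(4+4D)M\le5DM$. ∎

**A perceptron step.** For a list $S$ of $k$ indices, with repetitions allowed, put $\mathbf s=\sum_{i\in S}\mathbf a_i$ and $\phi=\sum_{i\in S}g_i$. At regular points define
$$\Psi(S,\lambda)=\lambda_2\,\mathbf s^\top\mathbf H(\lambda)^{-1}\mathbf s-6\phi'(\lambda).$$
Since $\phi'=\mathbf s^\top\mathbf q-k$, completing the square and using (3) gives
$$\Psi(S,\lambda)\ge6k-9\,\mathbf q^\top\mathbf H\mathbf q/\lambda_2\ge6k-9D.\tag{10}$$
The next lemma shows that if the indices of $S$ keep switching, then $S$ can be extended while $\Psi$ grows by at most 3.

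**Lemma 2.** *Let $k\le3D$ and $K=\lceil10^7p^2D^8\rceil$. Let $\mu_1<\dots<\mu_K$ be regular points in distinct segments. Suppose every index of $S$ switches at least twice in each gap $(\mu_l,\mu_{l+1})$. Then there are an $l$ and an index $j$ that switches in $[\mu_1,\mu_K]$ such that*
$$\lambda_2\,\mathbf s^\top\mathbf H(\mu_l)^{-1}\mathbf a_j-3g_j'(\mu_l)\le1.\tag{11}$$

*Proof.* Suppose that (11) fails for all such $l$ and $j$. A *run* is a set of consecutive points $\mu_l$.

*Step 1: a long run on which $\mathbf q$ is almost constant.* Let $\psi=\phi-3T/\lambda_2$. For $l\ne h$, equations (6) and (7) and the failure of (11) give
$$\psi(\mu_l)+(\mu_h-\mu_l)\psi'(\mu_l)-\psi(\mu_h)\ge\frac1{\lambda_2}\sum_{i\in A(\mu_l)\triangle A(\mu_h)}|g_i(\mu_h)|.$$
Adding the same inequality with $l$ and $h$ exchanged, we obtain
$$\psi'(\mu_l)-\psi'(\mu_h)\ge M(\mu_l,\mu_h)>0\qquad(l<h).\tag{12}$$

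By (3) and $T'\in[-p,0]$, the values of $\psi'$ lie in an interval of length $k\sqrt D+3D\le3D^2$. Cut this interval into at most $91D^3$ pieces of length at most $1/(30D)$. By (12) and Lemma 1, some run of at least $K/(91D^3)$ points spans an interval $I$ on which $V\le1/6$.

*Step 2: removing the term $T$.* At most $2p$ gaps contain the switch of an index that switches exactly once in $I$. Choose a subrun that spans none of these gaps and keeps at least a $1/(2p+1)$ fraction of the points.

By (9), every index $j$ that switches within this subrun has $|g_j'|\le1/6$ on $I$. The failure of (11) then gives $\lambda_2\mathbf s^\top\mathbf H(\mu_l)^{-1}\mathbf a_j>1/2$ on the subrun.

Write $f_l=\phi'(\mu_l)$. Repeating the derivation of (12) with $\phi$ in place of $\psi$ gives $f_l-f_h\ge M(\mu_l,\mu_h)/2$. So $f_l$ is strictly decreasing on the subrun, and
$$V(\mu_l,\mu_h)\le10D\,(f_l-f_h)\qquad(l<h).\tag{13}$$

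*Step 3: the subrun is short.* Consider its points with $f_l<0$, renumbered from 1. By (9) and (13),
$$|f_l|\le k\,V(\mu_l,\mu_{l+1})\le30D^2\big(|f_{l+1}|-|f_l|\big).$$
Therefore
$$|f_h|-|f_l|\ge\frac{h-l}{30D^2}\,|f_l|\qquad(l<h).\tag{14}$$

Call a gap *new* if it contains the first or second switch after $\mu_1$ of some index. At most $4p$ gaps are new. Suppose that no gap between $\mu_l$ and $\mu_h$ is new. Then each $i\in A(\mu_l)\triangle A(\mu_h)$ has already switched twice in $[\mu_1,\mu_l]$, so (9) and (13) give $|g_i'(\mu_l)|\le10D|f_l|$. By (8),
$$|f_h|-|f_l|\le k\,\|\mathbf q(\mu_h)-\mathbf q(\mu_l)\|\le3D\cdot2D\cdot10D\,|f_l| .$$
Comparing with (14) yields $h-l\le1800D^5$. Hence at most $(4p+1)(1800D^5+1)$ points have $f_l<0$.

The same argument in reverse order bounds the number of points with $f_l>0$, and at most one point has $f_l=0$. Altogether,
$$K\le91D^3(2p+1)\big[2(4p+1)(1800D^5+1)+1\big]<10^7p^2D^8,$$
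a contradiction. ∎

**Counting segments.** An *$S$-block* is a closed interval with regular endpoints that contains a breakpoint, a switch of every index of $S$, and a marked regular point $\mu$ with $\Psi(S,\mu)\le3|S|$. By (10), an $S$-block can exist only if $|S|\le3D$. A path with $N$ segments has $N-1$ disjoint $\emptyset$-blocks.

Suppose we have $6pKb$ disjoint $S$-blocks, for a positive integer $b$. Split them into $2pb$ groups of $3K$ consecutive blocks. In each group take the mark of every third block. Two whole blocks lie between consecutive chosen marks, so Lemma 2 applies and returns an index $j$ and a mark $\mu$.

Let $S'$ be $S$ with $j$ appended. By (11),
$$\Psi(S',\mu)-\Psi(S,\mu)=2\big(\lambda_2\mathbf s^\top\mathbf H^{-1}\mathbf a_j-3g_j'\big)+\lambda_2\mathbf a_j^\top\mathbf H^{-1}\mathbf a_j\le3 .$$
So the convex hull of the group is an $S'$-block. At least $b$ groups return the same $j$, which gives $b$ disjoint $S'$-blocks.

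If $N-1\ge(6pK)^{\lfloor3D\rfloor+1}$, iterating this step produces a block with $|S|>3D$, which is impossible. Since $6pK\le10^8p^3D^8$, part (b) follows.

**Data set construction.** For (c), we build $\ell$ clusters of almost identical features. Each cluster makes the next one oscillate at a finer scale. We work in $\mathbb R^\ell$ and pad with zero rows and columns. Set
$$L=\lceil4\lambda_2\rceil,\qquad R=4L+8,\qquad m=\lfloor p/\ell-16\lambda_2\rfloor-14\ge4,$$
$$\mathbf y=\mathbf e_1,\qquad\mathbf b_1=\mathbf e_1/R,\qquad\mathbf b_k=\sqrt{\lambda_2/L}\;\mathbf e_k\quad(2\le k\le\ell).$$

Define two piecewise linear functions,
$$\Lambda(B)=(2L+3)B+\sum_{j=0}^m(B-j)_+,\qquad Z(B)=\sum_{j=0}^m\zeta_j(B-j)_+ .$$
Choose the $\zeta_j$ so that $Z(j)=0$ for even $j\le m$, $Z(j)=\Lambda(m)$ for odd $j\in[0,m]$, and $Z$ is constant on $[m,\infty)$. Then $F=\Lambda^{-1}\circ Z$ takes values in $[0,m]$ and alternates between $0$ and $m$ at $0,1,\dots,m$.

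For a small $\varepsilon>0$, the features are the following.

- *Anchors.* For each $k\ge2$, take $R$ copies of $\mathbf b_1+\frac12\mathbf b_k$ and one copy of $\frac R2\mathbf b_1-\mathbf b_k$.
- *Clusters.* For $0\le j\le m$, take
$$\mathbf x_{kj}=(1-\varepsilon^kj+\varepsilon\zeta_j)\mathbf b_k-\varepsilon\zeta_j\mathbf b_{k+1}\quad(1\le k<\ell),\qquad\mathbf x_{\ell j}=(1-\varepsilon^\ell j)\mathbf b_\ell .$$

All norms are at most one for small $\varepsilon$. The number of features is at most $\ell(m+4L+10)\le p$. In the analysis of this data set, $O(\cdot)$ hides a fixed polynomial in $p$, and $\varepsilon$ is a sufficiently small inverse polynomial.

**Optimal solution.** Let $\mathbf u=\mathbf r/\lambda$, and define $v_k$ and $B_k$ by $v_k=\mathbf b_k^\top\mathbf u=1+\varepsilon^kB_k$. Consider the region
$$|B_1|\le\varepsilon^{-1/2},\qquad B_2,\dots,B_\ell\in[-1,m+1].$$
In this region every anchor is a support vector, and no negated feature is. Direct expansion gives
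$$\mathbf x_{kj}^\top\mathbf u-1=\varepsilon^k\big(B_k-j+O(\sqrt\varepsilon)\big).\tag{15}$$

Take coordinate $k\ge2$ of (2) and divide it by $\lambda\sqrt{\lambda_2/L}$. The L2 term and the anchors contribute
$$Lv_k+\tfrac R2\big(v_1+\tfrac12v_k-1\big)-\big(\tfrac R2v_1-v_k-1\big)=(2L+3)(v_k-1).$$
The dependence on $v_1$ cancels exactly. After adding clusters $k$ and $k-1$ and dividing by $\varepsilon^k$, the equation becomes
$$\Lambda(B_k)=Z(B_{k-1})+\eta_k(B_1,\dots,B_\ell),\tag{16}$$
where $\eta_k$ is continuous and $O(\sqrt\varepsilon)$ on the region.

Fix $B_1$. Since $\Lambda^{-1}$ is 1-Lipschitz, the map with coordinates $\Lambda^{-1}(Z(B_{k-1})+\eta_k)$ sends $[-1,m+1]^{\ell-1}$ into itself. By Brouwer's theorem, (16) has a solution there.

Coordinates $2,\dots,\ell$ of (2) say that $(u_2,\dots,u_\ell)$ minimizes a strongly convex function for the given $u_1$. So this solution is the only one, and it is continuous in $B_1$.

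The first coordinate of (2) now defines $1/\lambda>0$ as a continuous function of $B_1$. This function is injective, because (2) has one solution for each $\lambda$. Thus $B_1$ parametrizes a piece of the path, and along it
$$B_k=F(B_{k-1})+O(\sqrt\varepsilon)\qquad(2\le k\le\ell).\tag{17}$$

Say that $B_k$ *sweeps* an interval if it is at most $1/4$ at one end and at least $m-1/4$ at the other. During a sweep it takes the values $1,\dots,m-1$ at times that can be chosen in monotone order. By (17), $B_{k+1}$ sweeps each of the $m-2$ intervals between these times.

Starting from $B_1\in[0,m]$, we obtain $(m-2)^{\ell-1}$ sweeps of $B_\ell$ with disjoint interiors. In each of them, the features $\mathbf x_{\ell j}$ with $1\le j<m$ switch at the distinct values $B_\ell=j/(1-\varepsilon^\ell j)$. Hence $N\ge(m-2)^\ell$, which proves (c).

**Combining the bounds.** Inequality (5) follows from (a) and from (c) with $\ell=n$. The upper bound in (4) follows from (a) if $d=n$ or $D\le4$. Otherwise $4<D<p$, and it follows from (b).

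For the lower bound in (4), use $N\ge p+1$ if $d<64$. Otherwise take $\ell=\lfloor d/64\rfloor\ge d/128$. Then $16\lambda_2\le p/(2\ell)$, so the base in (c) is at least $32p/d-17\ge p/d$. This completes the proof of Theorem 1. ∎

**Standardized data and Lasso.** The lower bounds survive standardization. Replace each feature $\mathbf x$ by the two unit vectors $(\mathbf x,\pm\sqrt{1-\|\mathbf x\|^2})$, replace $\mathbf y$ by $(\mathbf y,0)$, and double $\lambda_2$. Then $(\mathbf r,0)$ solves (2), so the breakpoints are unchanged. An isometry onto the zero-sum subspace of $\mathbb R^{n+2}$ then centers the data.

For the Lasso with features in general position, distinct segments correspond to distinct faces of $\operatorname{conv}\{\pm\mathbf x_j\}$. For fixed $n$ there are $O(p^{\lfloor n/2\rfloor})$ faces, by the upper bound theorem [12]. By (5), every fixed $\lambda_2>0$ at least doubles this exponent.

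**Time complexity.** The exact path can be computed with at most $2N$ solves of (1). Start with the interval $(0,\|\mathbf X^\top\mathbf y\|_\infty)$ and solve at its midpoint. Remove the closed interval on which the resulting set $A$ satisfies the optimality conditions, and recurse on what remains.

Every call removes a segment or a breakpoint. For rational data, each call is a convex quadratic program of polynomial bit size. So the whole path costs $p^{O(d)}$ times a polynomial in the input size.

## 4 Related Work

Path following for the Lasso and the Elastic Net was developed in [6, 17]. The closest lower bounds are those of Mairal and Yu [11] for the Lasso and of Gärtner, Jaggi and Maria [7] for the SVM. Both are exponential, and both let the dimension grow in proportion to the number of variables. Balcan et al. [3] use the decomposition into sign patterns to bound the sample complexity of tuning. The cell count in (a) is a standard argument.

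Earlier polynomial bounds relax the problem. Li and Singer [10] perturb the design randomly, while [8, 11] accept an approximate path. To our knowledge, Theorem 1(b) is the first polynomial bound on the exact path for arbitrary designs throughout the range $\lambda_2=\Omega(p)$.

Several ingredients come from elsewhere. The identification of features with support vectors is due to Jaggi [9] and Zhou et al. [16]. The potential $\Psi$ adapts Novikoff's analysis of the perceptron [14]. Composing sawtooth maps is the standard way to build deep networks with many linear pieces [13, 15]; the work here is to realize that composition inside one convex problem.

We were also guided by an analogy between breakpoints and billiard collisions. Uniform bounds on collisions appear in [4], and exponentially many collisions with nearly orthogonal walls appear in [5]. No result from those two papers is used.

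## 5 Hardness of Tuning and Conclusion

Validation error is quadratic on each segment, so it can be minimized once the path is known. For fixed $n$ this takes $O(p^n)$ polynomial-time steps. We now give evidence that the exponent $n$ is needed even if only the minimum is wanted.

**Setting.** Take a complete $n$-partite graph with parts of size $w\ge2$ and integer edge weights $W_{uv}\in[0,W]$. Let $\mathrm{OPT}$ be the least weight of a clique with one vertex in each part.

Computing $\mathrm{OPT}$ is NP-hard already for $W=1$. The *minimum-weight clique hypothesis* [1, 2] states that for fixed $n\ge3$ and $\delta>0$, no algorithm computes it in time $O(w^{n-\delta})$ for all polynomially bounded weights.

**Theorem 2.** *In time $w^2\operatorname{poly}(n,\log(wW))$ one can construct a training set with $n$ samples and $p=O(nw)$ features, a sparse validation set, and a number $\kappa$ with the following property. For $\lambda_2=1$, the least squared validation error on the path is within $1/4$ of $\kappa+2\,\mathrm{OPT}$.*

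*Hence computing this least error to within $1/4$ is NP-hard. Under the hypothesis, it requires time $p^{n-o(1)}$ for each fixed $n\ge3$.*

**Reading the path.** Use the data set of Section 3 with $\ell=n$, $m=3w$ and no padding. It is rational for $\lambda_2=1$. Now let $O(\cdot)$ hide polynomials in $p$ and $W$, and take $\varepsilon^{-1/4}$ to be an integer.

The point $B_1=\dots=B_n=0$ lies on the path, with explicit values $\lambda^0$ and $\boldsymbol\beta^0$. Both $\lambda^0$ and the anchor coefficients of $\boldsymbol\beta^0$ are at least an inverse polynomial.

Every squared affine function of $\boldsymbol\beta$ is the error on one validation point. We first include $p$ points with total error $\varepsilon^{-3/2}\|\boldsymbol\beta-\boldsymbol\beta^0\|^2$. For $B_1\in[0,m]$ this is $O(\sqrt\varepsilon)$.

Conversely, a point of the path with validation error $O(1)$ has $\boldsymbol\beta=\boldsymbol\beta^0+O(\varepsilon^{3/4})$. Each anchor $\mathbf x$ then has a positive coefficient $\beta_{\mathbf x}$, so $\lambda=\mathbf x^\top\mathbf r-\beta_{\mathbf x}=\lambda^0+O(\varepsilon^{3/4})$. It follows that $B_1=O(\varepsilon^{-1/4})$, so the point lies on the piece analyzed in Section 3.

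By (15), the coefficient of $\mathbf x_{kj}$ at such a point satisfies
$$\frac{\beta_{kj}}{\lambda^0\varepsilon^k}=(B_k-j)_++O(\sqrt\varepsilon).\tag{18}$$

**Encoding the graph.** Assign the interval $P_i=[3i-2,3i-1]$ to the $i$th vertex of each part. Let $\chi_i$ equal 1 on $P_i$ and 0 on the other such intervals, interpolated linearly and extended by constants. Let $\omega$ be the tent of height 1 on each gap between these intervals, and zero elsewhere. Then
$$\sum_i\chi_i=1,\qquad\sum_i\chi_i(1-\chi_i)\le\omega .$$

For the $i$th vertex $v$ of part $k$, put $z_v=\chi_i(B_k)$. Orient the edges arbitrarily and define
$$E=\sum_{uv}(z_u+W_{uv}z_v)^2+\sum_v\Big(z_v-\frac{c_v}2\Big)^2+\sum_{k=1}^n\big(1+c\,\omega(B_k)\big)^2 .$$
Here $c_v$ is one plus the coefficient of $z_v^2$ in the first sum, and $c=\max_vc_v$. By (18), we can add validation points whose total error is $E+O(\sqrt\varepsilon)$. Each $\chi_i$ has at most four knots, so these points have at most a constant times $p^2$ nonzero entries.

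**Correctness.** With $\kappa=n+\sum_vc_v^2/4$, expanding the squares gives
$$E\ge\kappa+2\sum_{uv}W_{uv}z_uz_v-\sum_vc_vz_v(1-z_v)+2c\sum_k\omega(B_k).$$
The last two terms have a nonnegative sum. The sum over edges is the expected weight of a clique whose vertices are drawn independently with probabilities $z_v$. Hence $E\ge\kappa+2\,\mathrm{OPT}$, with equality when every $B_k$ lies in the interval of its vertex in an optimal clique.

The path reaches such a point. Any sweep of $B_k$ contains a subinterval on which $B_k$ stays in a prescribed $P_i$ and moves from one end of it to the other. By (17), $B_{k+1}$ sweeps that subinterval. Induction on $k$ completes the proof of Theorem 2. ∎

### 5.1 Discussion

The quantity $\min\{n,p/\lambda_2\}$ is a familiar upper bound on the degrees of freedom of ridge regression. Theorem 1 shows that it also governs the combinatorial complexity of the Elastic Net: $\log N=\Theta(d\log p)$ whenever $d\le p^{1-\delta}$ for a fixed $\delta>0$.

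Two gaps remain. We have not determined the constant in the exponent when $p/\lambda_2$ is the smaller term. When $d=p^{1-o(1)}$, the two bounds on $\log N$ in (4) can also differ by more than a constant factor.

These are worst-case results for fixed $\lambda_2$. The hard instances have very short segments, and Theorem 2 uses validation features much larger than the training features. They therefore do not conflict with the practical success of coarse parameter grids.
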